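# A 2/7 z-Approximation for Minimum Disjoint Cycle Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

MINIMUM DISJOINT CYCLE COVER asks for a partition of the $n$ vertices of an undirected graph into as few cycles as possible, where a lone vertex counts as a cycle. Taking the partition into $n$ lone vertices as the worst solution, Hassin and Khuller gave a $\frac13$ z-approximation. Their factor reflects the possibility that every cycle found is a triangle. We ask whether this loss is necessary, and show that it is not. We give a deterministic polynomial time algorithm that uses at most $\frac27 n+\frac57\,opt$ cycles on every undirected graph, which is a $\frac27$ z-approximation. The algorithm is a local search whose exchanges may be arbitrarily large. It rests on a theorem of the alternative: in polynomial time we find either an improving exchange or a system of prices that certifies the bound.

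## 1 Introduction

When a minimization problem has no constant approximation ratio, one may still be able to close a fixed fraction of the gap between its worst and best solutions. A polynomial time algorithm is an $\alpha$ *z-approximation* if its solution $S$ always satisfies

$$c(S)\le (1-\alpha)\,c(S_{\min})+\alpha\, c(S_{\max}).$$

This is one of the measures studied by Zemel [14], and the name is due to Hassin and Khuller [9]. The number $1-\alpha$ is also known as the differential ratio [3].

MINIMUM DISJOINT CYCLE COVER is a natural test for this measure. We are given a simple undirected graph $G$ on $n$ vertices. The goal is to partition the vertices into the minimum number $opt$ of cycles, each of which is a single vertex or has length at least three. There is no constant ratio unless $P=NP$ [12]. With $c(S_{\max})=n$, however, Hassin and Khuller [9, Section 5] obtain $\alpha=\frac13$. They use weighted matching to minimize the number of single vertices, and every other cycle accounts for at least three vertices.

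The same paper obtains $\frac13$ for the undirected TSP, again because of triangles. That bound has since been reduced to $\frac14$ [6, 1]. To our knowledge, the bound for cycle covers has not been revisited. Is $\frac13$ the right answer here?

The methods used for the TSP break cycles into paths and reconnect them through a complete graph. In our problem a path that cannot be closed is worthless. Exchanges of bounded size do not help either. Arrange $n/3$ triangles in a ring and join consecutive ones by disjoint edges. This graph is Hamiltonian, but any improvement of the cover by triangles must change all of them at once.

The closest earlier work concerns triangle-free 2-matchings. If $G$ has a triangle-free 2-factor, then the algorithm of Hartvigsen [8] (see also Paluch [11]) finds one, and it has at most $n/4$ cycles. For those graphs this is better than our bound. In a general graph, triangles must be traded against single vertices, and this is a weighted problem. Kobayashi [10] solves the weighted triangle-free 2-matching problem when the forbidden triangles are edge-disjoint. Ours may overlap arbitrarily.

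In this paper we obtain $\alpha=\frac27$ for all undirected graphs (Theorem 3.1). Equivalently, the differential ratio rises from $\frac23$ to $\frac57$. We do not use an algorithm for triangle-free 2-matchings. Instead we describe an exchange as a tree of cycles, and give it a cost that estimates its effect on the numbers of single vertices and triangles. Section 2 shows that a tree of low cost can be uncrossed until it represents a legal exchange. Consequently, the absence of such exchanges is certified by a solution to a linear program. Section 3 turns this certificate into the approximation bound.

The uncrossing uses Seymour's theorem on sums of circuits [13]. A close relative of that theorem, for subgraphs in which red and blue edges balance at every vertex, is due to Bhattacharya, Peled and Srinivasan [2].

## 2 Exchanges and prices

We identify a *cover* with its edge set $F$, in which every vertex has degree 0 or 2. Vertices of degree 0 are *single* and the others are *covered*. From now on, a cycle of $F$ means one of length at least three. Let $s(F)$, $k(F)$ and $t(F)$ be the numbers of single vertices, cycles and triangles. The objective is $c(F)=s(F)+k(F)$.

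A cover is *reduced* if its single vertices induce a forest in $G$, and no single vertex is adjacent to both ends of an edge of $F$. Throughout this section we fix a reduced cover $F$.

### 2.1 The exchange graph

We build a multigraph $H$ with edge weights $w$. Its red edges stand for deletions from $F$ and its blue edges for insertions.

A *gate* is a pair $(v,U)$, where $v$ is covered and $U$ is a tree of the forest of single vertices that contains a neighbor of $v$. The *sites* are the vertices of $G$ and two auxiliary sites $a,b$ for each gate. For each site $v$, the graph $H$ has two *nodes* $v^-$ and $v^+$. Its edges are the following, with weight zero unless stated otherwise.

- Each site $v$ has an uncolored *link* $v^-v^+$. Its weight is $-\frac12$ if $v$ lies on a triangle of $F$.
- Each edge $uv$ of a cycle $C$ of $F$ is represented by a red edge $u^-v^-$. Its weight is $1-2/|C|$ if $|C|\ge5$.
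- Each edge $uv\notin F$ whose ends are both covered or both single is represented by a blue edge $u^+v^+$.
- Each gate $(v,U)$ has a pair of parallel blue edges $v^+a^+$ and a pair of parallel red edges $a^-b^-$. Each edge $vu$ of $G$ with $u\in U$ is represented by a blue edge $b^+u^+$.
- Each covered vertex $v$ has a blue loop of weight $5$ at $v^+$. Each single vertex $u$ has a red loop of weight $-5$ at $u^-$.

A *block* is a cycle of $H$, possibly a loop or a pair of parallel edges. A *port* of a block is a node of the block whose link is not in the block. A block is *paying* if it contains a blue edge and is not a loop. The remaining blocks are the loops, the cycles of $F$ and the red pairs. Define

$$\mathrm{cost}(B)=\begin{cases}w(B)+1&\text{if $B$ is paying,}\\ w(B)-1&\text{if $B$ is a triangle of $F$,}\\ w(B)&\text{otherwise.}\end{cases}$$

A *cactus* is a nonempty finite collection of blocks, with repetitions allowed, together with a pairing of all their ports. Each pair, called a *joint*, must consist of $v^-$ and $v^+$ for some site $v$. The blocks, with the joints as edges, must form a tree. The cost of a cactus is the total cost of its blocks, and the cactus is *cheap* if its cost is less than 1.

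A *visit* to a site $v$ is either a joint at $v$ or a block containing the link of $v$. A cactus is *simple* if every site is visited at most once.

We will see that a simple cactus describes a legal change of $F$, and that its cost bounds the change in $5s+t$. The gates make a cactus pay one extra unit when it joins a covered vertex twice to the same tree. Without them, trading a triangle through $v$ for a triangle formed by $v$ and two single vertices would be cheap, although it achieves nothing.

### 2.2 Uncrossing

We use the following theorem of Seymour [13]. *A nonnegative rational vector $y$ on the edges of a loopless multigraph is a nonnegative combination of incidence vectors of cycles if and only if $y(e)\le y(K\setminus\{e\})$ for every cut $K$ and every $e\in K$.*

In any such decomposition in $H$, the total coefficient of the cycles that have $x$ as a port is

$$\tfrac12\,y(\delta(x))-y(\text{link at }x), \tag{1}$$

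where $\delta(x)$ is the set of edges at $x$.

**Lemma 2.1** *Let $H'$ be obtained from $H$ by deleting colored edges and adding loops of arbitrary weights. If $H'$ has a cheap cactus, then it has a simple cheap cactus.*

**Proof:** Let $T$ be a cheap cactus with the fewest blocks, and suppose that it is not simple. Choose two distinct visits to one site, and a path $B_0,\dots,B_r$ in the tree such that $B_0$ takes part in the first visit and $B_r$ in the second. Make these choices so that $r\ge0$ is minimum. Call the $r$ joints along the path *inner*.

If $r=0$, then $B_0$ has both nodes of some site as ports. If $r\ge1$, minimality has two consequences.

- The site of an inner joint has no other visit involving a block of the path.
- Any site has at most two visits involving blocks of the path. If it has two, one involves $B_0$ and the other $B_r$.

In either case no $B_i$ is a loop.

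Call a port of a $B_i$ *outer* if it is not in an inner joint. A subtree of $T$, which we call a *branch*, hangs from each outer port. If $v^-$ and $v^+$ are both outer ports, their two branches can be joined at $v$ into a cactus with fewer blocks than $T$. These two branches therefore cost at least 1 together, and we discard them. Let $S$ consist of all such sites $v$ and the sites of the inner joints. For $v\in S$, each of $v^-,v^+$ lies on exactly one $B_i$, and no $B_i$ contains the link of $v$.

Let $y$ be the sum of the incidence vectors of $B_0,\dots,B_r$, with value 2 added on the link of each site in $S$. We check Seymour's condition. It holds for an edge $e$ of the $B_i$, because each $B_i$ that crosses a cut at $e$ crosses it again. Every cut has even $y$-value, so for a link of $S$ it suffices to show that the link is not a bridge of the support of $y$.

If $r=0$, these links are chords of $B_0$. If $r\ge1$, the site visited twice either gives $B_0$ and $B_r$ a common node, or belongs to $S$ and joins them by its link. Thus the links of the inner joints are not bridges. Every other link of $S$ joins $B_0$ to $B_r$, which are also connected along the path. So $y$ is a combination of cycles $D_j$ with coefficients $\mu_j>0$.

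Some $B_i$ has a port of the form $v^+$, and is therefore paying. Each $B_i$ that is a triangle of $F$ has an inner joint. These joints are at distinct sites, and the link of each contributes $-1$ to $w(y)$. No link has positive weight. Hence

$$w(y)\le\sum_i \mathrm{cost}(B_i)-1 .$$

By (1), the total coefficient of the cycles $D_j$ with port $x$ equals the number of remaining branches that hang from $x$. Complete $D_j$ to a cactus $T_j$ by attaching, at each of its ports, a least costly remaining branch hanging from that node. Since $\mathrm{cost}(D_j)\le w(D_j)+1$,

$$\sum_j\mu_j\,(\mathrm{cost}(T_j)-1)\le w(y)+\mathrm{cost}(\text{remaining branches})\le \mathrm{cost}(T)-1<0 .$$

So some $T_j$ is cheap. It has fewer blocks than $T$, because it uses each branch at most once, and either $r\ge1$ or some branches were discarded. This is a contradiction. ∎

### 2.3 Prices

*Prices* are real numbers $h(x)$ on the nodes such that $h(v^-)+h(v^+)=1$ for every site $v$, and

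$$\mathrm{cost}(B)+\sum_{x\text{ port of }B}h(x)\ \ge\ 1\qquad\text{for every block }B .$$

It is convenient to express these conditions by edge lengths. Give a colored non-loop edge $e=xx'$ the length $d(e)=w(e)+\frac12(h(x)+h(x'))$, and give a link $e$ the length $d(e)=w(e)-\frac12$. For every non-loop block,

$$d(B)=w(B)+\sum_{x\text{ port of }B}h(x). \tag{2}$$

The inequalities for the blocks of $H$ therefore say the following.

- **(P1)** Every non-loop cycle has nonnegative length.
- **(P2)** Every red non-loop cycle has length at least 1, and every triangle of $F$ has length at least 2.
- **(P3)** $h(v^-)\le5$ for every covered vertex $v$, and $h(u^+)\le-5$ for every single vertex $u$.

**Theorem 2.2** *$H$ has either prices or a simple cheap cactus, but not both. In polynomial time we can decide which holds and, in the second case, find the colored edges of a simple cheap cactus.*

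**Proof:** Suppose that prices exist. A cactus with $q$ blocks has $q-1$ joints. Summing the inequalities of its blocks shows that it costs at least $q-(q-1)=1$.

Conversely, suppose that there is no simple cheap cactus. By Lemma 2.1 there is no cheap cactus at all. We process the sites one at a time. At site $v$ we add a loop of weight $\theta_v$ at $v^+$ and a loop of weight $1-\theta_v$ at $v^-$, choosing $\theta_v$ so that there is still no cheap cactus.

By Lemma 2.1 we need only consider simple cacti, and there are finitely many of them. A simple cactus that contains both new loops consists of these loops alone and costs 1. Any other simple cactus containing a new loop consists of that loop and a branch in the previous graph. Let $X$ be the set of costs of the branches that complete the loop at $v^+$ in this way, and let $X'$ be the corresponding set for $v^-$. Two branches of opposite kinds join into a cactus of the previous graph, so $\xi+\xi'\ge1$ for all $\xi\in X$ and $\xi'\in X'$. We can therefore choose $\theta_v$ to be at least every $1-\xi$ and at most every $\xi'$. This choice creates no cheap cactus.

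At the end, put $h(v^-)=\theta_v$ and $h(v^+)=1-\theta_v$. Attaching the new loops to the ports of a block gives a cactus. That cactus costs at least 1, which is the required inequality for the block.

The existence of prices is a linear feasibility problem with coefficients of polynomial size. There are polynomially many conditions (P2) and (P3). To separate (P1), compute a minimum length subgraph with all degrees even [4]. It has negative length exactly when a negative cycle exists, and then it contains one. Hence the ellipsoid method decides feasibility in polynomial time [7].

All of the above remains valid after colored edges are deleted. If there are no prices, examine the colored edges in turn, and delete each one whose deletion leaves a graph without prices. The final graph has a simple cheap cactus. This cactus uses every remaining colored edge, since an unused edge would have been deleted. ∎

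## 3 Minimum disjoint cycle cover

**Algorithm:**

Start with $F=\emptyset$ and repeat the following steps.

1. Make $F$ reduced. As long as it is possible, add a cycle of single vertices, or insert a single vertex between the two ends of an edge of $F$.
2. Build $H$. If it has prices, return $F$.
3. Otherwise apply Theorem 2.2. Let $Z$ be the set of edges of $G$ represented in the simple cheap cactus, and set $F'=F\,\triangle\, Z$.
4. Examine in turn each 4-cycle $C$ of $F$ for which $C\cap Z$ consists of two opposite edges. If one of the other two edges of $C$ lies on a triangle of $F'$, replace $F'$ by $F'\triangle\, C$.
5. Replace $F$ by $F'$.

**Theorem 3.1** *On every simple undirected graph with $n$ vertices, the algorithm runs in polynomial time and returns a cover $F$ such that every cover $O$ satisfies*

$$7\,c(F)\le 2n+5\,s(O)+2\,k(O).$$

*In particular $c(F)\le\frac27n+\frac57\,opt$. Thus, with $c(S_{\max})=n$, the algorithm is a $\frac27$ z-approximation for MINIMUM DISJOINT CYCLE COVER.*

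We bound the running time in Section 3.1 and prove the inequality in Section 3.2.

### 3.1 The number of iterations

Let $\Phi(F)=5s(F)+t(F)$. Every operation in Step 1 decreases $\Phi$. Since $\Phi$ and $s$ are integers between 0 and $5n$, the next lemma shows that there are $O(n^2)$ iterations.

**Lemma 3.2** *After Step 4, $F'$ is a cover and $(\Phi(F'),s(F'))$ is lexicographically smaller than $(\Phi(F),s(F))$.*

**Proof:** Let $T$ be the simple cheap cactus, and write $\Delta s,\Delta t,\Delta\Phi$ for the changes from $F$ to $F'$. The words covered and single refer to $F$.

Each node of $H$ lies on at most one block of $T$. At a visited site, $T$ has one red and one blue edge if the visit uses the link. It has two of each if the visit is a joint, a loop being counted twice. So in each gate, $T$ uses the same number $j\le2$ of edges of the forms $v^+a^+$, $a^-b^-$ and $b^+u^+$. It follows that $F\triangle Z$ is a cover. The loops of $T$ mark the vertices whose degree changes, and they contribute $5\Delta s$ to its cost.

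Each replacement in Step 4 merges a triangle with another cycle, since two opposite edges of $C$ cannot lie on one triangle. It preserves all degrees and creates no triangle. After Step 4, no vertex of an examined 4-cycle lies on a triangle of $F'$.

*Destroyed triangles.* Any two edges of a triangle of $F$ share a node, so at most one block of $T$ uses edges of that triangle. Such a block either is the triangle or contains exactly two of its links. Thus each destroyed triangle contributes exactly $-1$ to $\mathrm{cost}(T)$.

*Created triangles.* If a gate has $j=1$, its three colored edges lie on one block, and we read them as one edge of $G$. If $j=2$, its red pair and its blue pair are blocks of $T$, and we read the two edges at $b^+$ as two edges of $G$ at $v$. In this way each paying block other than a blue pair becomes a closed walk in $G$. Call its edges *old* if they are in $F$ and *new* otherwise. Unless all its edges are new, the walk splits into maximal old and new *runs*, which alternate.

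Call such a block *triangular* if all its new edges lie on triangles of $F'$. Blue pairs are not triangular.

Consider a triangle of $F'$ that is not a triangle of $F$. Two of its new edges that meet at a vertex are consecutive on one block. A vertex where one of its new edges meets an edge of the triangle that belongs to $F$ is visited through its link, so a run ends there. Hence the new edges of the triangle form either a whole block, or a whole new run with both ends on the same cycle of $F$. We assign the triangle to that block.

We claim that the number of triangles assigned to a paying block $B$ is at most the weight of its red edges, plus 1 if $B$ is triangular. This is clear if $B$ has no old edge. Otherwise, let $B$ have $p_C\ge1$ old runs on the cycle $C$. Their ends are distinct, so $p_C\le|C|/2$.

If $B$ has old runs on at least two cycles, then at most $p_C-1$ new runs have both ends on $C$. If all its old runs are on $C$, then $B$ has $p_C$ new runs, and all of them give triangles only when $B$ is triangular. It remains to account for $p_C-1$ triangles for each $C$.

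- If $|C|\ge5$, then $p_C-1\le(1-2/|C|)\,p_C$, which is at most the red weight of $B$ on $C$.
- If $|C|=4$ and $p_C=2$, then $C$ was examined in Step 4, and there is no such triangle.
- In the remaining cases $p_C=1$.

This proves the claim. Adding up the contributions, we obtain

$$\Delta\Phi\le \mathrm{cost}(T)-\#\{\text{paying blocks of $T$ that are not triangular}\}. \tag{3}$$

Since $\mathrm{cost}(T)<1$, we are done unless $\Delta\Phi=0$ and every paying block is triangular.

*The remaining case.* Now every cycle of $F'$ that contains a new edge is a triangle. In particular, Step 4 made no replacement. Let $m$ be the total length of the destroyed cycles of $F$ other than triangles. Counting vertices gives $3\Delta t+\Delta s=m$. Together with $5\Delta s+\Delta t=0$, this gives $m=-14\Delta s$. So either $\Delta s<0$ and we are done, or $m=\Delta s=\Delta t=0$. We rule out the latter.

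There is no blue pair in $T$, so every gate has $j\le1$. The non-loop blocks are of three kinds:

- $n_1$ triangles of $F$;
- $n_2$ triangles with three new edges;
- $n_3$ blocks with one old run, on a triangle of $F$, and one new run of two edges.

A block of the third kind destroys one triangle and creates one. Hence $\Delta t=0$ gives $n_1=n_2$.

A block of the second kind has at least two covered vertices. Indeed, the single vertices induce a forest, and a triangle with exactly one covered vertex would use a gate twice. In a block of the third kind, the middle vertex of the new run is adjacent to both ends of an edge of $F$, so it is covered. Thus these blocks have at least $2n_2+n_3$ ports $v^+$ with $v$ covered.

None of these ports is joined to a loop, because covered vertices have no red loops. On the other hand, loops are leaves of $T$, so the non-loop blocks form a tree with $n_1+n_2+n_3-1$ joints. Therefore $n_1\ge n_2+1$, a contradiction. ∎

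### 3.2 The quality of the final cover

**Lemma 3.3** *If $F$ is reduced and $H$ has prices, then every cover $O$ satisfies $7c(F)\le2n+5s(O)+2k(O)$.*

**Proof:** We turn $F\triangle O$ into a combination $y$ of cycles of $H$, and estimate its length from both sides.

Put $y=1$ on the edges that represent $F\triangle O$. If $j$ of these belong to a gate, also put $y=1$ on $j$ edges of each of its two pairs. At each site, the numbers of chosen red and blue edges are equal, with two exceptions. They are $(2,0)$ at a vertex covered only by $F$, and $(0,2)$ at a vertex covered only by $O$. On the link of each site, let $y$ be the smaller of the two numbers. Put $y=0$ elsewhere.

Every node has even $y$-degree, so every bridge of the support is a link of value 2. Let $J$ be the set of sites of these bridges, and reset $y$ to 0 on their links. The support now has no bridge, every cut is even, and $y\le2$. By Seymour's theorem, $y$ is a nonnegative combination of cycles.

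By (1), the total coefficient of a port is 1 at each of the following nodes and 0 at all others:

- both nodes of a site in $J$;
- $v^-$, when $v$ is covered only by $F$;
- $u^+$, when $u$ is covered only by $O$.

Thus (2) and (P3) give

$$d(y)\le w(y)+|J|+5\,(s(O)-s(F)). \tag{4}$$

Call the connected components of the support *parts*. The deleted bridges form a forest on the parts, so $|J|$ is at most the number of parts.

In a gate with $j=2$, the links of $v$, $a$ and $b$ are in series, so all three were bridges or none was. If all were, call the gate *detached*. Its red pair and its blue pair are then parts. A part with no blue edge is a red cycle. Every part that is neither a red cycle nor the blue pair of a detached gate contains an edge representing an edge of $O\setminus F$. We call such a part *main*.

Let there be $\rho$ red parts, $g$ detached gates and $q$ main parts. Then

$$|J|\le \rho+g+q. \tag{5}$$

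*Detached gates.* For a detached gate $i$, let $Q_i$ be the path formed by its two chosen edges at $b^+$. Let $P_i$ be the blue path between the ends of $Q_i$ that follows the tree $U$. By (P3), every edge of $P_i$ has length at most $-5$. By (P1), $d(Q_i)+d(P_i)\ge0$.

Let $D$ be a cycle in the decomposition of $y$, and let $I$ be the set of detached gates with $Q_i\subseteq D$. Take the symmetric difference of $D$ with all the cycles $Q_i\cup P_i$, $i\in I$. The result has even degrees, so its length is nonnegative. It is obtained from $D$ by removing the $Q_i$, removing some edges of the sets $P_i\cap D$, and adding edges of negative length. Therefore

$$0\le d(D)-\sum_{i\in I}d(Q_i)-\sum_{i\in I}d(P_i\cap D)\le d(D)+\sum_{i\in I}d(P_i\setminus D).$$

In particular, $d(D)$ is at least the number of $i\in I$ for which $P_i$ is not contained in $O$.

Let $g_0$ be the number of detached gates with $P_i\subseteq O$. For each of them, $Q_i\cup P_i$ represents a different cycle of $O$, so $g_0\le k(O)$. The cycles containing a given $Q_i$ have total coefficient 1. Let $t_0$ be the number of parts that are triangles of $F$. Using (P2) on the red parts, we get

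$$d(y)\ge\rho+t_0+(g-g_0).$$

With (4) and (5), this yields

$$0\le 5\,(s(O)-s(F))+w(y)-t_0+q+k(O). \tag{6}$$

*Main parts.* For a cycle $C$ of $F$, let $r_C$ be the number of maximal paths in $C\setminus O$, with $r_C=0$ if $C\setminus O$ is empty or is all of $C$. Then $r_C\le|C|/2$ and $|C\setminus O|\le|C|-r_C$. Each of these paths lies in one main part, together with the edges of $O\setminus F$ at its ends. Starting with every main part in a class of its own, merge, for each $C$, the classes that contain its $r_C$ paths.

Now walk along a cycle of $O$ that is not a cycle of $F$. Consider two successive edges of $O\setminus F$ on it. If they share a vertex, they lie in the same part. Otherwise they are separated by a path in some cycle $C$ of $F$, and each is incident with an end of a path of $C\setminus O$. So all edges of $O\setminus F$ on this cycle lie in one class. Every class contains such an edge. Hence, if $k_1$ cycles of $O$ are not cycles of $F$,

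$$q\le k_1+\sum_{C}\max\{r_C-1,0\}. \tag{7}$$

*The cycles of $F$.* We split $w(y)-t_0+\sum_C\max\{r_C-1,0\}$ into contributions from the cycles of $F$. Let $L=|C|$.

- If $L\ge5$, the contribution is at most $(1-2/L)(L-r_C)+\max\{r_C-1,0\}\le L-2\le2L-7$.
- If $L=4$, it is at most $1=2L-7$.
- If $L=3$ and $O$ omits one or two edges of $C$, then two links of $C$ have value 1. If $O$ omits all three, then either some link of $C$ has value 2, or $C$ is a part and is counted in $t_0$. In each case the contribution is at most $-1=2L-7$.
- If $L=3$ and $C$ is a cycle of $O$, the contribution is $0=(2L-7)+1$. There are at most $k(O)-k_1$ such triangles.

Substituting these bounds and (7) into (6),

$$0\le5\,(s(O)-s(F))+\sum_C(2|C|-7)+2k(O).$$

Since $\sum_C(2|C|-7)=2(n-s(F))-7k(F)$, this is the stated inequality. ∎

Theorem 3.1 follows from Theorem 2.2 and Lemmas 3.2 and 3.3.

### 3.3 A lower bound

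The factor cannot be made arbitrarily small. This follows routinely from the TSP with distances one and two, which is also the source of hardness in [9, Theorem 2.3]. Engebretsen and Karpinski [5] showed that this problem is NP-hard to approximate within any constant ratio below $741/740$.

**Theorem 3.4** *Unless $P=NP$, MINIMUM DISJOINT CYCLE COVER with $c(S_{\max})=n$ has no $\alpha$ z-approximation for any constant $\alpha<1/740$.*

**Proof:** Let $G$ be the graph of unit distances, and let the optimal tour have length $n+j$. We may try all values $0\le j\le n$. Adding $j$ vertices adjacent to all vertices of $G$ gives a Hamiltonian graph. On it, an $\alpha$ z-approximation finds a cover of value at most $1+\alpha(n+j)$.

Delete the added vertices, and delete one edge from each cycle that remains intact. This partitions the vertices of $G$ into at most $j+1+\alpha(n+j)$ paths. Joining them gives a tour of length at most $(1+\alpha)(n+j)+1$. For large $n$ its ratio is bounded by a constant below $741/740$, and small instances can be solved exactly. ∎

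## 4 Concluding remarks

We have shown that the factor $\frac13$ is not optimal, but we have not determined the best one. A natural next target is $\frac14$, which is known for graphs that have a triangle-free 2-factor. It would follow in general from an exact algorithm for minimizing $3s(F)+t(F)$, because every cover satisfies $4c(F)\le n+3s(F)+t(F)$. Our costs only estimate the number of triangles that an exchange creates, and the weight 5 on single vertices leaves room for the error.

For directed graphs, where cycles of length two are allowed, minimizing the number of single vertices gives a $\frac12$ z-approximation. Our uncrossing relies on undirected cycles, and we leave open whether that factor can be improved.
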